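# A Converse to Fisher's Reduction in Discriminant Analysis with Analytic Class Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear transformations that preserve the Bayes error are studied when the classes are allowed to shift. The $k$ class densities on $\mathbb R^p$, $p\ge3$, may have different shapes, and are assumed to be positive, real analytic and vanishing at infinity. Only shifts under which every class has a nonempty Bayes region are considered. If $r$ linear coordinates suffice on a set of shifts of positive measure, the classes are elliptically symmetric, with a common dispersion and generator, in all but $r^2/8+6r$ coordinates. A two class example shows that the constant $1/8$ is optimal. If $k\le p$ and Fisher's $k-1$ coordinates suffice on such a set, the classes are elliptically symmetric in all coordinates. For unimodal densities, the least number of linear coordinates is determined for almost every shift, apart from an ambiguity between $p-1$ and $p$ when $k=2$.

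AMS subject classifications: 62H30, 62H05, 62E10

Key words and phrases: Bayes error, central discriminant subspace, elliptical symmetry, intrinsic dimension, linear dimension reduction.

## 1. INTRODUCTION: LINEAR REDUCTIONS AND SHIFTED CLASSES

Suppose that an individual with features $x\in\mathbb R^p$ must be allocated to one of $k\ge2$ classes, with prior probabilities $\pi_i>0$ and densities $f_i$. Velilla and Hernández (2001) study transformations of $x$ whose first $r<p$ coordinates attain the Bayes error. They pose the problem of finding the least such $r$, and suggest concentrating on linear transformations.

Their sufficient conditions are verified in two models. The first has equiprobable elliptical classes, for which the $k-1$ coordinates of Fisher (1936) and Rao (1948) suffice. The second has normal classes whose covariance matrices differ on a subspace (Decell, Odell and Coberly, 1981; Schott, 1993).

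A single problem can have a linear reduction without any symmetry, since densities can be built around prescribed cylindrical Bayes regions. The two classical reductions have a further property: when the class means move, the projection changes but a reduction remains. The aim of this paper is to find which analytic class densities have this property. This section fixes notation and describes the results.

Throughout, $p\ge3$ and the following condition is assumed.

*(C1): each $f_i$ is positive and real analytic on $\mathbb R^p$, and tends to zero at infinity.*

This covers, for example, normal, Student, logistic and skew normal densities, and any distribution convolved with a nonsingular normal. Put $h_i=\pi_if_i$ and $V_i=-\log h_i$. Since $V_i\to\infty$ at infinity, its restriction to an affine subspace of positive dimension is not constant and has at most one center of symmetry.

A *configuration* $\mu=(\mu_1,\dots,\mu_k)\in\mathbb R^{kp}$ defines the problem with densities $f_i(x-\mu_i)$ and Bayes regions
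$$B_i=\{x:\ h_i(x-\mu_i)>h_j(x-\mu_j)\ \text{for all } j\ne i\}.$$
The configuration is *full* if no $B_i$ is empty. Full configurations form an open set, which includes those whose points are far enough apart.

With equal priors and a common density $f$, almost every configuration is full. Indeed, if $x^*$ maximizes $f$, then $x^*+\mu_i\in B_i$ unless $x^*+\mu_i-\mu_j$ lies in the null set of maximizers for some $j\neq i$.

Let $R(\mu)$ be the least rank of a linear map of $x$ that preserves the Bayes error, with any measurable rule allowed after the map. This is the dimension of the central discriminant subspace of Cook and Yin (2001).

**Definition 1** *The classes have a Fisher form of order $m$ if there are linear coordinates $x=(y,z)\in\mathbb R^{p-m}\times\mathbb R^m$, vectors $a_i$, continuous functions $W_i$ and a single function $g$ such that*
$$\pi_if_i(x)=g\big(|y-a_i|^2+W_i(z)\big),\qquad i=1,\dots,k. \tag{1}$$
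*The subspace $\{z=0\}$ is the spherical space of the form. The least possible order is denoted by $m^*$.*

Order $p$ is always possible, with $g(t)=e^{-t}$, and shifting the classes does not change $m^*$. When $m<p$, the generator $g$ is considered on the union of the half-lines $[W_i(z),\infty)$. By (C1), it is continuous there and analytic in the interior. The first model above has order zero. The second has an exponential $g$ and quadratic $W_i$.

**Proposition 2** *If (1) holds with $g$ nonincreasing, then $R(\mu)\le\min(p,m+k-1)$ for every $\mu$.*

**Proof.** Absorb the shifts in $a_i$ and $W_i$. The rule that minimizes $|y-a_i|^2+W_i(z)$ is a Bayes rule. It depends only on $z$ and on the $k-1$ products $(a_i-a_k)\cdot y$. ■

The results of the paper are converses to this observation. All three assume (C1) and $p\geq3$.

* *Theorem 9.* If $k\le p$ and $R(\mu)\le k-1$ on a non-null set of full configurations, then $m^*=0$.
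* *Theorem 10.* If the densities are unimodal, then $R(\mu)=\min(p,m^*+k-1)$ for almost every full configuration. The case $k=2$, $m^*\ge p-1$ is excepted; there the conclusion is $R(\mu)\ge p-1$.
* *Theorem 12.* If $R(\mu)\le r$ on a non-null set of full configurations, then $m^*\le r^2/8+6r$.

The quadratic order in the last bound is necessary. Subsection 4.4 gives densities with no Fisher form of order below $p$, any two translates of which can be reduced to fewer than $\sqrt{8p}$ linear coordinates.

The closest earlier converses are of two kinds. Within the elliptical family, linear reductions that preserve all posterior probabilities lead to normality; see Kelker (1970), subsection 3.2 of Velilla and Hernández (2001), and Bura and Forzani (2015). In convex geometry, a norm whose bisectors are all hyperplanes is Euclidean (see Amir, 1986). The latter result needs no smoothness. It concerns two equiprobable translates of one density with homothetic symmetric convex contours, all shifts, and $r=1$. Here the shapes, the priors and $r$ are arbitrary, and the shifts may be confined to a small set.

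Section 2 studies how decision boundaries move with the classes. Section 3 derives the structure of two adjacent classes, and section 4 proves the three theorems. Section 5 contains final comments, and three auxiliary arguments are collected in the appendix.

## 2. DECISION BOUNDARIES

Take two classes, labelled 1 and 2 for convenience, and define
$$F(x,v)=V_1(x+v)-V_2(x),\qquad n(x,v)=\nabla_xF(x,v).$$
For $v=\mu_2-\mu_1$, the two classes tie at $\mu_2+x$ exactly when $F(x,v)=0$. Write $P_1=\nabla V_1(x+v)$ and $P_2=\nabla V_2(x)$, so that $n=P_1-P_2$. Let $H_1,H_2$ be the corresponding Hessians.

A *patch* is a relatively open subset $M$ of $\{F=0,\ n\ne0\}$ with an analytic chart $(w,v)\mapsto(x(w,v),v)$, where $w$ ranges over a ball of $\mathbb R^{p-1}$ and $v$ over a ball $O\subset\mathbb R^p$. Put
$$\Gamma_v=\{x:(x,v)\in M\},\qquad S(v)=\operatorname{span}\{n(x,v):x\in\Gamma_v\},\qquad N(v)=S(v)^\perp .$$
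The use of boundary normals to find the relevant features goes back to Lee and Landgrebe (1993). By analyticity, the normals on any nonempty open part of $\Gamma_v$ span $S(v)$.

The patch has *rank* $\rho$ if $\dim S(v)=\rho$ for all $v\in O$. In that case $N(v)$ depends analytically on $v$. For $n\in S(v)$ and $\xi\in N(v)$, extend $\xi$ to a local analytic section of $N$ and define $Q_n\xi\in\mathbb R^p$ by
$$u\cdot Q_n\xi=-\,n\cdot\partial_u\xi,\qquad u\in\mathbb R^p, \tag{2}$$
where the derivative is taken in $v$. Since $n\perp N(v)$, this does not depend on the extension, and it is linear in $n$ and in $\xi$. Let $q_n(\xi',\xi)=\xi'\cdot Q_n\xi$ for $\xi,\xi'\in N(v)$.

**Lemma 3** *Let $(x,v)$ belong to a patch of constant rank, and put $n=n(x,v)$. For each $\xi\in N(v)$ there is a scalar $\alpha$ such that*
$$H_i\xi=Q_n\xi+\alpha P_i,\qquad i=1,2. \tag{3}$$
*For small $\zeta\in N(v)$ one has $x+\zeta\in\Gamma_v$ and, for some $\lambda(\zeta)>0$,*
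$$n(x+\zeta,v)=\lambda(\zeta)\,n,\qquad P_i(x+\zeta,v)=\lambda(\zeta)\,[P_i(x,v)+Q_n\zeta]. \tag{4}$$

**Proof.** The function $n(x,v)\cdot\xi(v)$ vanishes on $M$, so its differential there is a multiple $\alpha\,dF$. The $x$ and $v$ components of this identity are
$$(H_1-H_2)\xi=\alpha n,\qquad H_1\xi-Q_n\xi=\alpha P_1,$$
and (3) follows.

Constant vector fields in $N(v)$ are tangent to $\Gamma_v$, so $x+\zeta\in\Gamma_v$. By the first identity above, the normal keeps its direction along $x+N(v)$. This defines $\lambda$ and gives $\alpha=\partial_\xi\lambda/\lambda$. Equation (3) at $x+\zeta$ now reads $\partial_\xi(P_i/\lambda)=Q_n\xi$, which integrates to (4). ■

**Lemma 4** *In a patch of constant rank, the set $\{v\in O:\xi\in N(v)\}$ is null for every $\xi\ne0$.*

**Proof.** Otherwise, by analyticity, $\xi\in N(v)$ for all $v\in O$. Then $Q_n\xi=0$, so by (3) the gradients of $\partial_\xi V_2$ and $V_2$ are linearly dependent on every $\Gamma_v$.

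Since $V_1$ is not constant along lines, $\nabla_vF=P_1$ is nonzero somewhere on $M$. The sets $\Gamma_v$ therefore cover an open set, and the dependence extends to $\mathbb R^p$.

It follows that $\partial_\xi V_2$ is constant on a component of a regular level set of $V_2$. Such a component is a compact hypersurface. The constant is nonzero at a point that maximizes $\xi\cdot x$. It is zero at a point that maximizes $\eta\cdot x$, where $0\ne\eta\perp\xi$. This is a contradiction. ■

The next result passes from a reduction of the whole problem to patches.

**Proposition 5** *There is a countable family of patches of constant rank with the following property for almost every full $\mu$. If a linear map of rank $r<p$ and kernel $K$ preserves the Bayes error, then there is a tree with vertices $1,\dots,k$ and, for each edge $\epsilon=(i,j)$, a patch of the family for the classes $i,j$ such that*
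$$v_\epsilon=\mu_j-\mu_i\in O_\epsilon,\qquad K\subseteq N_\epsilon(v_\epsilon),\qquad \rho_\epsilon\le r-k+2. \tag{5}$$

**Proof.** For each pair of classes, cover $\{F=0,n\ne0\}$ by countably many patches. In each of them, $\dim S(v)$ is maximal outside a proper analytic subset of $O$. Cover the rest of $O$ by countably many balls. This gives the family.

The set $\{F=0,P_2\ne0\}$ is a manifold, and the critical points of its projection to $v$ are those with $n=0$. By Sard's theorem, for almost every $v$, each zero of $F(\cdot,v)$ with $P_2\ne0$ lies in a patch of the family. Also, $F(\cdot,v)$ vanishes identically for at most one $v$. Discard the configurations for which some difference $\mu_j-\mu_i$ is exceptional. Ties then have measure zero.

A rule that attains the Bayes error agrees almost everywhere with the Bayes rule. Hence the open set $B_i$ agrees almost everywhere with each of its translates by $K$, and its closure $C_i$ is invariant under $K$. The sets $C_i$ cover $\mathbb R^p$.

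Divide the classes into two nonempty groups. Join a small $(p-1)$-dimensional disc in a region of the first group to a translate of it in a region of the second, by parallel segments normal to the disc. Each segment meets some $C_i\cap C_j$ with $i,j$ in different groups. Thus one of the sets $Z=(C_i\cap C_j)-\mu_j$ has positive $(p-1)$-dimensional Hausdorff measure.

The set $Z$ is invariant under $K$ and $F$ vanishes on it, so $n\perp K$ on $Z$. Since $V_j$ is not constant along lines, countably many translates of $Z\cap\{\nabla V_j\neq0\}$ cover $Z$. Hence $Z$ meets the slice $\Gamma_{\mu_j-\mu_i}$ of some patch in a set of positive measure. By analyticity, $K\subseteq N(\mu_j-\mu_i)$. The division into groups was arbitrary, so the pairs with this property form a connected graph. Take a spanning tree.

It remains to bound the ranks. Fix a tree, its patches and an ordering of its edges. The map $\mu\mapsto(v_\epsilon)$ is linear and onto $\mathbb R^{(k-1)p}$. Let $K_l$ be the intersection of the first $l$ spaces $N_\epsilon(v_\epsilon)$. If $K_l\ne\{0\}$, lemma 4 gives $K_{l+1}\ne K_l$ for almost every value of the next $v_\epsilon$.

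Using Fubini's theorem, discard a null set for each of these countably many choices. Since any edge $\epsilon$ may be listed first, $p-r=\dim K\le p-\rho_\epsilon-(k-2)$. ■

## 3. STRUCTURE OF TWO ADJACENT CLASSES

The source of elliptical symmetry is the following fact.

**Lemma 6** *Let $V$ be analytic on $\mathbb R^d$, $d\ge2$, with $V\to\infty$ at infinity. Suppose that, near the origin, $\nabla V(\zeta)$ is a scalar multiple of $b+A\zeta$. Then $A$ is symmetric and definite, and $V$ is a function of $s(\zeta)=b\cdot\zeta+\frac12\zeta\cdot A\zeta$ on all of $\mathbb R^d$.*

**Proof.** By analyticity, $\nabla V$ and $b+A\zeta$ are linearly dependent everywhere.

Suppose first that $d=2$, and let $J$ be the rotation by a right angle. The field $J(b+A\zeta)$ is not identically zero, since $V$ is not constant. Its trajectories preserve $V$, so they are bounded. Therefore $JA\ne0$ and $e^{\tau JA}$ is bounded for $\tau\in\mathbb R$. The eigenvalues of $JA$ are then purely imaginary and nonzero. Thus $\operatorname{tr}(JA)=0$ and $\det A>0$, which means that $A$ is symmetric and definite.

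For general $d$, apply this to every plane through the origin. The level sets of $s$ are then connected ellipsoids, and $V$ is constant on each. ■

In the next statement, any given point of $O$ can be moved to the origin by shifting class 1.

**Theorem 7** *Let $M$ be a patch of rank $\rho\le p-2$ with $0\in O$. There are linear coordinates $x=(y,z)\in\mathbb R^{p-\rho+1}\times\mathbb R^{\rho-1}$, analytic maps $\varphi,W_1,W_2$, a vector $a\ne0$ and a function $g$ such that $h_i=g(U_i)$ on $\mathbb R^p$, where*
$$U_1=|y+a-\varphi(z)|^2+W_1(z),\qquad U_2=|y-\varphi(z)|^2+W_2(z). \tag{6}$$
*Moreover, $N(0)=\{(y,0):a\cdot y=0\}$, and near one of its points $(x_0,0)$ the patch is given by $U_1(x+v)=U_2(x)$.*

**Proof.** Put $d=p-\rho\ge2$. For $(x,v)\in M$, apply lemma 6 on $x+N(v)$, using (4). It shows that $q_n$ is symmetric and definite. It also shows that, on the whole of $N(v)$, $V_2(x+\zeta)$ is a function of
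$$s_x(\zeta)=P_2\cdot\zeta+\tfrac12q_n(\zeta,\zeta). \tag{7}$$

The vectors $P_1$ and $P_2$ define the same linear functional on $N(v)$. Choose $x_0\in\Gamma_0$ at which this functional is nonzero. Shrink $M$ around $(x_0,0)$ so that the functional stays nonzero, and so that $v$ and $t=V_2(x)$ are part of a coordinate system ranging over a box. Put $t_0=V_2(x_0)$.

• Step *i)* *For fixed $v$, the forms $q_n$ are proportional.*

Let $x(\tau)$ be a curve in $\Gamma_v$ on which $V_2$ is constant. Its velocity $u$ satisfies $u\cdot P_2=0$. Given a small $\zeta$ with $s_{x(0)}(\zeta)=0$, extend it to a curve $\zeta(\tau)\in N(v)$ with $s_{x(\tau)}(\zeta(\tau))=0$.

Then $V_2(x(\tau)+\zeta(\tau))=V_2(x(\tau))$ is constant. Differentiating and using (4),
$$u\cdot Q_n\zeta+(P_2+Q_n\zeta)\cdot\dot\zeta=0 .$$
Differentiating $s_{x(\tau)}(\zeta(\tau))=0$ gives
$$u\cdot H_2\zeta+\tfrac12\dot q(\zeta,\zeta)+(P_2+Q_n\zeta)\cdot\dot\zeta=0,$$
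where $\dot q$ is the derivative of $q_{n(x(\tau),v)}$.

By (3), $u\cdot H_2\zeta=u\cdot Q_n\zeta$. Hence $\dot q(\zeta,\zeta)=0$ on a neighborhood of the origin in the ellipsoid $\{s_x=0\}$. The cone over this neighborhood has interior points, so $\dot q=0$.

Thus $q_{n(x,v)}$ depends only on $(v,t)$. Moving $x$ along $N(v)$ changes $t$ and, by (4), multiplies this form by $\lambda$. Consequently
$$q_{n(x,v)}=\kappa(v,t)\langle\cdot,\cdot\rangle_v,\qquad \lambda(\zeta)=\frac{\kappa(v,V_2(x+\zeta))}{\kappa(v,V_2(x))}, \tag{8}$$
where $\kappa>0$ and the definite form $\langle\cdot,\cdot\rangle_v$ are analytic, and $\kappa(v,t_0)=1$.

Define $\chi_v(t)=\int_{t_0}^t d\tau/\kappa(v,\tau)$. Since $V_1(x+v)=V_2(x)$ on $M$, (4) and (8) give the following property:

(P) *For $(x,v)\in M$, the full gradients of $\chi_v\circ V_1$ at $x+v+\zeta$ and of $\chi_v\circ V_2$ at $x+\zeta$ are affine functions of small $\zeta\in N(v)$. Both Hessians restrict to $\langle\cdot,\cdot\rangle_v$ on $N(v)$.*

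• Step *ii)* *The spaces $N(v)$ turn inside a fixed space $Y$ as $v$ moves along them.*

The normals span $S(v)$, and $q_n$ is linear in $n$. By (8), there is an analytic nonzero vector $e(v)\in S(v)$ with $q_n=(n\cdot e)\langle\cdot,\cdot\rangle_v$ for all $n\in S(v)$. By (2), any two sections of $N$ satisfy
$$\partial_{\xi'}\xi+\langle\xi',\xi\rangle_v\,e(v)\in N(v). \tag{9}$$
The form is symmetric, so the distribution $N$ is involutive. By Frobenius' theorem it has a connected $d$-dimensional integral manifold $\Lambda$ through $v=0$.

Put $Y(v)=N(v)+\mathbb Re(v)$. The classical argument for reduction of codimension shows that $Y(v)$ is constant on $\Lambda$. Indeed, parametrize $\Lambda$ and denote partial derivatives by subscripts. By (9), $v_{ij}\in Y(v)$ and
$$v_{ijl}\equiv-\langle v_i,v_j\rangle_v\,e_l\pmod{Y(v)}.$$
At a given point, choose parameters for which the $v_i$ are orthogonal for $\langle\cdot,\cdot\rangle_v$. Given $l$, take $i\ne l$. The equality $v_{iil}=v_{ili}$ gives $e_l\in Y(v)$. So the derivatives of the frame $(v_1,\dots,v_d,e)$ stay in its span, and this span is a fixed space $Y$.

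In particular $\Lambda\subset Y$, and each $N(v)$, $v\in\Lambda$, is a hyperplane of $Y$. By (9) with $\xi'=\xi$, this hyperplane is not constant along any regular curve in $\Lambda$.

• Step *iii)* *The function $\chi_v$ is the same for all $v\in\Lambda$.*

For $x$ near $x_0$, let $\Lambda_x=\{v\in\Lambda:(x,v)\in M\}$. Since $\nabla_vF=P_1$, this is a nonempty hypersurface of $\Lambda$. Its tangent space is $N(v)\cap P_2^\perp$, of dimension $d-1\ge1$.

If $v,v'\in\Lambda_x$, the hyperplanes $N(v)$ and $N(v')$ of $Y$ share a vector $\xi\ne0$. On the line $x+\mathbb R\xi$, near $x$, both $\chi_v\circ V_2$ and $\chi_{v'}\circ V_2$ are polynomials of degree two. Each is an affine function of the corresponding quadratic (7). The vertex of each is therefore a center of symmetry of $V_2$ on the entire line, so the two vertices coincide.

It follows that $\chi_{v'}$ is an affine function of $\chi_v$ on an interval. By analyticity and the normalization at $t_0$, $\chi_{v'}=\chi_v$.

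Hence $v\mapsto\chi_v(t)$ has zero derivative along $N(v)\cap P_2^\perp$ for each $x\in\Gamma_v$ near $x_0$. By (4) and the definiteness of $q_n$, these hyperplanes of $N(v)$ are not all equal, so they span $N(v)$. After shrinking $\Lambda$, $\chi_v$ is therefore a single function $\chi$.

• Step *iv)* *Conclusion.*

Put $U_i=\chi\circ V_i$ near $x_0$. Fix $x$ near $x_0$ and $u\in\mathbb R^p$. By (P), the quadratic form $\xi\mapsto D^3U_2(x)(\xi,\xi,u)$ vanishes on $N(v)$ for every $v\in\Lambda_x$. These are infinitely many hyperplanes of $Y$, so the form vanishes on $Y$. Thus the restriction of $D^2U_2$ to $Y$ is constant near $x_0$.

The same argument applies to $U_1$, with $\Lambda_x$ replaced by $\{v\in\Lambda:(x-v,v)\in M\}$. By (P), the two constant forms agree on all $N(v)$, $v\in\Lambda$, so they are equal.

By lemma 6 applied to $V_2$ on $x_0+Y$, this common form is definite. Change the sign of $\chi$ if necessary, and choose coordinates with $Y=\{z=0\}$. Near $x_0=(y_0,z_0)$,
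$$U_i=|y-\varphi_i(z)|^2+W_i(z), \tag{10}$$
and the patch is given by $U_1(x+v)=U_2(x)$.

For $v\in\Lambda$, the $y$ component of the normal to $\Gamma_v$ is thus a nonzero scalar times $v+\varphi_2(z)-\varphi_1(z)$. It annihilates $N(v)$, and it is nonzero because $n\cdot e=\kappa\neq0$. For small $v$, the coordinate $z$ therefore takes on $\Gamma_v$ all values in a fixed neighborhood of $z_0$.

So the difference of two values of $\varphi_2-\varphi_1$ is orthogonal to $N(v)$ for all small $v\in\Lambda$, and hence is zero. This gives $\varphi_2-\varphi_1=a\ne0$ and the description of $N(0)$.

Finally, $y_0\ne\varphi_i(z_0)$ by the choice of $x_0$. By appendix 6.1, (10) extends to $\mathbb R^p$ with $h_i=g_i(U_i)$. Both generators equal $\exp(-\chi^{-1})$ on an open interval. By analyticity they agree on their common domain and define a single $g$. Take $\varphi=\varphi_2$. ■

## 4. CHARACTERIZATION OF LINEAR REDUCTIONS

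Representation (6) becomes a Fisher form in those directions in which $\varphi$ is affine. Forms for different pairs of classes can then be combined.

**Lemma 8** *Suppose that, for each edge of a tree with vertices $1,\dots,k$, the two classes have a Fisher form whose spherical space contains a subspace $Y$. Then $m^*\le p-\dim Y$.*

**Proof.** See appendix 6.2. ■

### 4.1 Fisher's number of coordinates

**Theorem 9** *Assume (C1), $p\ge3$ and $2\le k\le p$. If $R(\mu)\le k-1$ on a non-null set of full configurations, then there are a positive definite matrix $\Sigma$, vectors $a_i$, constants $c_i$ and a function $g$ such that*
$$\pi_if_i(x)=g\big[(x-a_i)'\Sigma^{-1}(x-a_i)+c_i\big],\qquad i=1,\dots,k.$$

**Proof.** Choose a configuration in the set to which proposition 5 applies. By (5), every patch of the tree has rank one. In theorem 7 the coordinate $z$ is then absent, so each edge has a Fisher form of order zero. Apply lemma 8 with $Y=\mathbb R^p$. ■

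### 4.2 Unimodal classes

A density is called *unimodal* if its upper level sets are convex. Log-concave densities are unimodal.

**Theorem 10** *Assume (C1), $p\ge3$, and that all $f_i$ are unimodal. If $k\ge3$, or if $k=2$ and $m^*\le p-2$, then*
$$R(\mu)=\min(p,\ m^*+k-1) \tag{11}$$
*for almost every full configuration. In the remaining case, $R(\mu)\ge p-1$ for almost every full configuration.*

**Proof.** A radial unimodal function decreases with the radius. So the generator in (6), or in (1) with $m<p$, is nonincreasing. Being analytic and not constant, it is strictly decreasing. Proposition 2 gives the upper bound in (11).

Consider a patch of rank $\rho\le p-2$, and apply theorem 7 at one point of $O$. The sets $\{U_2\le t\}$ are convex. For a unit vector $\eta$, the maximum of $\eta\cdot y$ over the section at $z$ is
$$\eta\cdot\varphi(z)+\sqrt{t-W_2(z)} .$$
This function is therefore concave on any given ball once $t$ is large. Subtracting $\sqrt t$ and letting $t\to\infty$ shows that $\eta\cdot\varphi$ is concave. The same holds for $-\eta$, so $\varphi$ is affine.

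Absorbing $\varphi$ in $y$ gives a Fisher form for the pair, with a spherical space $Y_\epsilon$ of dimension $p-\rho+1$. For $v=(v_y,v_z)\in O$, the equation $F=0$ now reads
$$2\,\ell(v)\cdot y+w_v(z)=0,\qquad \ell(v)=v_y-a_1+a_2,$$
with $w_v$ analytic. When $\ell(v)\ne0$, the space $N(v)$ contains $\{y\in Y_\epsilon:\ell(v)\cdot y=0\}$. The two spaces have the same dimension, so they are equal.

For a tree of such patches, put $Y=\bigcap_\epsilon Y_\epsilon$. By lemma 8, $\dim Y\le p-m^*$. The restriction of $\ell_\epsilon(v_\epsilon)$ to $Y$ is an affine function of $v_\epsilon$ onto the dual of $Y$, and the $v_\epsilon$ vary independently. For almost every $\mu$ these $k-1$ functionals have maximal rank, so
$$\dim\bigcap_\epsilon N_\epsilon(v_\epsilon)\le\max(0,\ p-m^*-k+1). \tag{12}$$

There are only countably many trees of patches in proposition 5. If $k\ge3$ and $R(\mu)<p$, or if $k=2$ and $R(\mu)\le p-2$, then (5) gives ranks at most $p-2$. For almost every such full $\mu$, (12) yields $R(\mu)\ge m^*+k-1$. Both assertions follow. ■

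For example, take equal priors and a common skew normal density with nonzero skewness. Then $m^*=1$, so exactly $\min(p,k)$ linear coordinates are needed for almost every configuration.

If instead a class has independent logistic coordinates, its density has only finitely many affine symmetries, by the Darmois–Skitovich theorem. Then $m^*\ge p-1$. With three or more unimodal classes, no linear coordinate can be dropped, for almost every full configuration.

### 4.3 General classes

Without unimodality the map $\varphi$ can be curved. The next lemma bounds the number of its components that are not affine.

**Lemma 11** *In theorem 7, the subspace $Y_0=\{\eta:\eta\cdot\varphi\text{ is affine}\}$ has codimension at most $\rho^2/8+5\rho$ in $Y=\{z=0\}$.*

**Proof.** For small $v=(v_y,b)$, the hypersurface $\Gamma_v$ is given near $x_0$ by
$$2\,a_v(z)\cdot y+w_v(z)=0,\qquad a_v(z)=a+v_y-\varphi(z+b)+\varphi(z)\ne0. \tag{13}$$
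Let $T_b$ send $\eta\in Y$ to the function $\eta\cdot[\varphi(\cdot+b)-\varphi]$, taken modulo constants. Choose $b$ so that $T_b$ has maximal rank in a small ball about the origin. Let $E$ be its image and $Y_1$ its kernel.

The normal to (13) is $(2a_v(z),\ 2Da_v(z)'y+\nabla w_v(z))$, and these normals span a space $S(v)$ of dimension $\rho$. If $Y_1=\{0\}$, the vectors $a_v(z)$ span $Y$. Then $\dim Y\le\rho$ and there is nothing more to prove.

Otherwise, choose $v_y$ and $\eta_0\in Y_1$ so that the constant $\eta_0\cdot a_v$ is nonzero. The $y$ components of the normals then span a space of dimension $\dim E+1$.

Subtracting normals with the same $z$ shows that $(0,Da_v(z)'\eta)\in S(v)$ whenever $\eta\perp a_v(z)$. Since $Da_v'\eta_0=0$, adding multiples of $\eta_0$ removes the restriction on $\eta$. Thus $(0,\nabla\psi(z))\in S(v)$ for every $\psi\in E$, first for $z$ in an open set and then for all $z$.

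Put $j=\dim\{\nabla\psi(0):\psi\in E\}$ and $t=\dim E-j$. The preceding two paragraphs give
$$2j+t+1\le\rho. \tag{14}$$

The next step is a maximal rank argument from the theory of locally linearly dependent operators (see Brešar and Šemrl, 1999). Let $\eta\in Y_1$, and let the $T_b\eta_l$ form a basis of $E$. For any $u$ and small $\tau\ne0$, the elements $T_{b+\tau u}\eta/\tau$ and $T_{b+\tau u}\eta_l$ are linearly dependent. Letting $\tau\to0$ gives $\partial_u[\eta\cdot\varphi(\cdot+b)]\in E$.

Let $\Phi$ be the space of the functions $\eta\cdot\varphi(\cdot+b)$, $\eta\in Y_1$, modulo affine functions. All their first derivatives lie in $E$. By appendix 6.3,
$$\dim\Phi\le\tfrac12j(j+1)+t\sqrt{2t}\le\tfrac18(2j+1)^2+\tfrac18t^2+4t. \tag{15}$$
The codimension of $Y_0$ is at most $\dim E+\dim\Phi$. By (14) and (15), this is at most $\rho^2/8+5\rho$. ■

**Theorem 12** *Assume (C1), $p\ge3$ and $k\ge2$. If $R(\mu)\le r$ on a non-null set of full configurations, then*
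$$m^*\le\frac{r^2}8+6r. \tag{16}$$

**Proof.** A constant rule is not optimal at a full configuration, so $r\ge1$. The bound is trivial if $r\ge p-1$, so let $r\le p-2$.

Choose a configuration in the set to which proposition 5 applies, and shift the classes so that it is $\mu=0$. Let $K$ be the kernel of a reduction of rank at most $r$. Apply theorem 7 at $v=0$ to each edge of the tree.

Select one edge, take its space $Y_0$ from lemma 11, and put $K_0=K\cap Y_0$. Since $K$ lies in the space $Y$ of that edge,
$$p-\dim K_0\le r+r^2/8+5r .$$
This proves (16) if $K_0=\{0\}$. Assume otherwise.

For any edge, split $y=(y',y'')$ orthogonally with $y'\in K_0$. Since $K_0\subseteq N(0)$, the vector $a$ has no $y'$ component. Both functions in (6) therefore equal $|y'-\varphi'(z)|^2$ plus a function of $(y'',z)$, where $\varphi'$ is the $K_0$ component of $\varphi$. So the two classes have the same center of symmetry on each translate of $K_0$.

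As the tree is connected, the set $\{y'=\varphi'(z)\}$ of these centers is the same for all edges. For the selected edge it is an affine subspace, because $K_0\subseteq Y_0$. Hence $\varphi'$ is affine for every edge, and every edge has a Fisher form with spherical space $K_0$. Lemma 8 gives (16). ■

### 4.4 Example

Let $\nu\ge2$ and $x=(X,z)$, where $X$ is a symmetric $\nu\times\nu$ matrix and $z\in\mathbb R^\nu$. Then $p=\nu(\nu+3)/2$. Give two classes, with any priors, the common density
$$f(X,z)\propto\exp\big(-\|X-zz'\|^2-|z|^2\big), \tag{17}$$
where $\|\cdot\|$ is the Frobenius norm. Thus $z$ is normal, and $X$ is $zz'$ plus independent normal noise. Condition (C1) holds.

For a shift $(A,b)$,
$$\log\frac{f(X,z)}{f(X+A,z+b)}=2\operatorname{tr}(XA)-2b'Xb-4z'Xb+w(z)$$
for a polynomial $w$. The posterior probabilities depend only on $z$, $Xb$ and $\operatorname{tr}(XA)$. Therefore $R(\mu)\le r=2\nu+1$ for every configuration.

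On the other hand, $m^*=p$. A Fisher form of lower order would make $f$ invariant under an affine reflection in a hyperplane. Such a map fixes the unique mode, which is the origin, so it is linear. It then preserves each homogeneous part of
$$\|X\|^2+|z|^2-2z'Xz+|z|^4 .$$
Hence it preserves $|z|$ and $\|X\|$, and acts separately on $X$ and on $z$. Being a reflection, it is the identity on one of them.

If it fixes $z$, invariance of $z'Xz$ forces it to fix $X$. If it fixes $X$, it preserves $zz'$ and acts on $z$ as $\pm I$. Neither map is a reflection when $\nu\ge2$. Consequently
$$m^*=p=\frac{(r-1)(r+5)}8\ge\frac{r^2}8 ,$$
and the leading term in (16) cannot be improved.

## 5. FINAL COMMENTS

The results have a direct consequence for data based algorithms. The map that rotates a density is continuous from the orthogonal group into $L^1$. By compactness, the Bayes error of $r$ linear coordinates therefore attains its minimum over the choice of coordinates. If $r<R(\mu)$, this minimum exceeds the Bayes error of $x$. No sample rule that acts through $r$ linear coordinates can then be consistent, however the coordinates and the rule are estimated.

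Theorem 10 thus identifies, for almost every full configuration of unimodal analytic classes and with its stated exception, the value that procedures for choosing this dimension are trying to find. A recent procedure of this type is that of Yu, Wang, Liu and Zou (2026).

The results also bear on the two sufficient conditions of Velilla and Hernández (2001), one on the Bayes regions and one on the posterior probabilities. When $g$ is exponential, the reduction of proposition 2 satisfies the stronger condition. For any other decreasing $g$ it satisfies the weaker one. Under the assumptions that give (11), this extension of their elliptical example accounts for the whole of the generic linear reduction.

Some limits should be noted.

* Analyticity cannot simply be replaced by smoothness. A small perturbation of a normal class, supported well inside its Bayes region, leaves the Bayes rule unchanged on an open set of configurations.
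* For $k=2$ and $m^*\ge p-1$, theorem 10 does not decide between $p-1$ and $p$.
* Only exact reductions by linear maps have been treated. No claim is made about nonlinear transformations, or about the size of the loss when $r<R(\mu)$.

## 6. APPENDIX

### 6.1 Analytic continuation of (10)

Let $V$ be one of the $V_i$. Near a point with $y\ne\varphi(z)$, it is an analytic function of $|y-\varphi(z)|^2+W(z)$.

The following principle is used twice. Consider a possibly infinite linear system in finitely many unknowns, with coefficients and right-hand sides analytic in $z\in\mathbb R^{\rho-1}$. Suppose that the homogeneous system has only the zero solution for every $z$, and that the system is solvable for $z$ in an open set. Then it is solvable for all $z$, with an analytic solution. Indeed, the maximal minors of the augmented matrix vanish on an open set, hence identically, and Cramer's rule applies near each $z$.

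First take the system
$$(y-\varphi)\wedge\nabla_yV(y,z)=0\quad\text{for all }y,$$
with unknown $\varphi$. It is solvable for $z$ near $z_0$, by continuation in $y$. A nonzero solution of the homogeneous system would make all the gradients $\nabla_yV(\cdot,z)$ parallel to one vector, and $V$ would be constant along a line.

So $\varphi$ extends to all $z$, and $V=\Psi(|y-\varphi(z)|^2,z)$. The function $\Psi(s,z)$ is continuous for $s\geq0$ and analytic for $s>0$.

Next take the system $\nabla_z\Psi(s,z)=\omega\,\partial_s\Psi(s,z)$ for all $s>0$, with unknown $\omega$. Near $z_0$ it has the solution $\nabla W(z)$, and $\partial_s\Psi(\cdot,z)$ never vanishes identically. So $\omega(z)$ extends analytically. It is closed by continuation, and hence is the gradient of an extension of $W$.

Then $\Psi(t-W(z),z)$ has zero $z$ derivative on $\{t>W(z)\}$. Given $z$ and $z'$, its values at these two points agree when $t$ exceeds the maximum of $W$ on the segment joining them. By analyticity in $t$ and continuity, they agree whenever both are defined. Thus $V$ is a function of $|y-\varphi(z)|^2+W(z)$ on $\mathbb R^p$. ■

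### 6.2 Proof of Lemma 8

Assume $Y\ne\{0\}$. In each form, move the orthogonal complement of $Y$ within the spherical space into the coordinates $z$. All forms then have spherical space $Y$, and the same $z$ can be used for all of them. By induction along the tree, it suffices to combine two forms that share a class $j$.

The centers of symmetry of $h_j$ on the translates of $Y$ make up the affine subspace $\{y=a_j\}$. So the two forms have the same subspace $\{y=0\}$.

On one translate of $Y$, measured from its center, $h_j$ is a nonconstant function of each of two positive definite quadratic forms, with matrices $A$ and $\tilde A$. Its gradient is parallel to both $Ay$ and $\tilde Ay$ on an open set, so the matrices are proportional. After a rescaling and an orthogonal change, the two forms have the same coordinates $y$.

Now fix $z$, and add a common constant to all the $W_i$ of the second form, translating its generator accordingly, so that the two values of $W_j(z)$ coincide. The generators then agree on $[W_j(z),\infty)$. By analyticity they agree on their common domain, and together they define a single $g$. ■

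### 6.3 Proof of (15)

This is a weak form of the bounds of Macaulay (1927). The deletion argument below is borrowed from the joints problem (Kaplan, Sharir and Shustin, 2010).

Represent elements of $E$ by Taylor series at the origin without constant term, and elements of $\Phi$ by series without affine part. Order monomials by degree and then lexicographically. Call the smallest monomial of a nonzero series its leading monomial.

Let $\mathcal A$ and $\mathcal B$ be the sets of leading monomials of $\Phi$ and $E$. Then $|\mathcal A|=\dim\Phi$, while $\mathcal B$ has $j$ elements of degree one and $t$ of higher degree. Since first derivatives of elements of $\Phi$ lie in $E$,
$$\sigma\in\mathcal A,\quad z_i\mid\sigma\quad\Longrightarrow\quad\sigma/z_i\in\mathcal B .$$
In particular, $\mathcal A$ has at most $j(j+1)/2$ elements of degree two.

Suppose that it has more than $tD$ elements of degree at least three, where $D=\sqrt{2t}$. Among these, repeatedly delete all remaining monomials of the form $\beta z_i$ whenever some $\beta\in\mathcal B$ has at least one and at most $D$ of them. Each such $\beta$ has degree at least two and is used at most once. So some monomial $\sigma_0z_az_bz_c$ survives, where the indices need not be distinct.

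There are then more than $D$ indices $a'$ for which $\sigma_0z_{a'}z_bz_c$ survives. For each of them, there are more than $D$ indices $b'$ for which $\sigma_0z_{a'}z_{b'}z_c$ survives. All the monomials $\sigma_0z_{a'}z_{b'}$ belong to $\mathcal B$ and have degree at least two. More than $D^2/2=t$ of them are distinct, a contradiction.

This proves the first inequality in (15). The second follows from $t\sqrt{2t}\le t^2/8+4t$. ■
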